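# The Exact Polynomial-Time Minimax Risk for a High-Dimensional Conditional Third Central Moment, under a Detection Hardness Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional third central moment of a $p$-dimensional response at one value of a scalar index. The risk is the expected spectral norm, the errors satisfy a logarithmic Sobolev inequality, and the sample size is $n=p^{\tau+o(1)}$. For $3/2<\tau<9/4$, we prove that the local linear estimator with the uniform kernel is asymptotically minimax, constant included, among all polynomial-time estimators. This assumes that a hidden non-Gaussian subspace cannot be detected in polynomial time below its conjectured threshold. Among low-order estimators, the result needs no hardness assumption. Unrestricted estimators do better by a power of $p$. Under the corresponding hypothesis for any order $k\ge3$, we also prove a conjecture of Tang, Han and Zhang on cumulant tensors, for expected loss and $\tau>k/2$.

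**Keywords:** Bandwidth selection, computational lower bound, conditional third central moment, local linear estimator, minimax constant.

**AMS Subject Classification:** 62G05, 62C20, 68Q17.

## §1. Introduction

Local linear smoothing owes much of its standing to an optimality theorem. Fan (1993) showed that, with the Epanechnikov kernel, it is asymptotically minimax among linear estimators of a conditional mean. Kernel methods were later developed for conditional covariance matrices (Yin, Geng, Li and Wang (2010)). Fang and Yu (2011) proposed a local linear estimator of the conditional third central moment. They treated a scalar response and regarded the multivariate extension as straightforward. The formula does extend, but its optimality is a different matter. For a response in $\mathbb R^p$ the target is a tensor, and its spectral norm measures the worst error in the third moment of a normalized linear combination.

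Even without an index variable, the best feasible accuracy in this norm has been unknown. For sub-Gaussian data, the sample moment tensor of order $k$ has error of order $\sqrt{p/n}+p^{k/2}/n$ (Al-Ghattas, Chen and Sanz-Alonso (2025)). Tang, Han and Zhang (2026) showed that the minimax rate for cumulant tensors is $\sqrt{p/n}$. They conjectured that no polynomial-time estimator improves on $p^{k/2}/n$ when $p^{k/2}\ll n\ll p^{k-1}$. The usual route to such a bound turns an estimator into a test by computing its norm. That route is blocked because the tensor spectral norm is itself hard to compute. Indeed, they gave evidence that efficient detection is harder than efficient estimation here.

In this paper we obtain the lower bound by another route, which also gives the exact constant. Suppose that the errors satisfy a logarithmic Sobolev inequality and have average coordinate variance at most one. Let the third moment curve have curvature at most $L$ at $u_0$, let $f$ be the design density, and let $n=p^{\tau+o(1)}$ with $3/2<\tau<9/4$. Under a hardness hypothesis for detecting non-Gaussian components, the smallest maximal risk attainable in polynomial time is

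$$
\{1+o(1)\}\Big(\frac{L}{24}\Big)^{1/3}\frac{p}{\{nf(u_0)\}^{2/3}}. \tag{1.1}
$$

The estimator of Fang and Yu attains (1.1) with the uniform kernel, but not with the Epanechnikov kernel. The unrestricted minimax risk is $(p/n)^{2/5}$ up to logarithms, which is smaller by a power of $p$. For every order $k\ge3$, we derive the conjecture of Tang, Han and Zhang from detection hardness, for expected loss and $\tau>k/2$.

The lower bound has three steps.

1. Hardness of detection forces the mean of every efficient estimator to be nearly a polynomial of bounded degree in the hidden signal.
2. Boundedness in spectral norm forces the relevant part of this polynomial to be nearly linear.
3. A linear response forces the estimator to correlate with its own observations, and these correlations bound its norm from below.

Reductions from detection problems go back to Berthet and Rigollet (2013). The closest precedent for the first step is Nagda and Raghavendra (2025), who used resampling to show that low-degree tests are optimal for planted clique under the planted clique hypothesis. We also use reverse hypercontractivity (Mossel, Oleszkiewicz and Sen (2013)). The second step uses the graph expansion of invariant tensor polynomials, as in Kunisky, Moore and Wein (2024). The third resembles the score attack of Cai, Wang and Zhang (2023). The passage to regression follows the hardest-subproblem idea of Donoho and Liu (1991).

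Section 2 introduces the model, the estimator and its competitors. Section 3 states the results. Section 4 derives the optimal bandwidth and kernel, and Section 5 compares common kernels. The proofs are collected in the Appendix.

## §2. Model and Estimator

Let $(X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,U)\in\mathbb R^p\times[0,1]$. For a fixed $k\ge3$, put

$$
m(u)=\mathsf E(X|U=u),\qquad \epsilon=X-m(U),\qquad \gamma_k(u)=\mathsf E(\epsilon^{\otimes k}|U=u).
$$

We estimate $\gamma_k(u_0)$ at a fixed $u_0\in(0,1)$.

All tensors are symmetric, and $|\cdot|$ is the Euclidean or Frobenius norm. Write $A(x_1,\dots,x_k)$ for the multilinear form of $A$, and set

$$
A(x)=A(x,\dots,x),\qquad \|A\|=\sup_{|x|=1}|A(x)|.
$$

By Banach (1938), $|A(x_1,\dots,x_k)|\le\|A\|\prod_j|x_j|$. In particular, $\|A\|\le|A|\le p^{k/2}\|A\|$.

For a kernel $K$, let $K_h=K(\cdot/h)/h$ and $S_{n,j}=\sum_iK_h(U_i-u)(U_i-u)^j$. The local linear weights are

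$$
w_i(u;h)=\frac{K_h(U_i-u)\{S_{n,2}-(U_i-u)S_{n,1}\}}{S_{n,0}S_{n,2}-S_{n,1}^2}. \tag{2.1}
$$

The multivariate form of the estimator of Fang and Yu is

$$
\widehat m(u)=\sum_{i=1}^nw_i(u;h_1)X_i,\qquad 
\widehat\gamma_k=\sum_{i=1}^nw_i(u_0;h_2)\{X_i-\widehat m(U_i)\}^{\otimes k}. \tag{2.2}
$$

We set $\widehat\gamma_k=0$ if a required weight is undefined or exceeds one in absolute value. Throughout, $h_1=(p/n)^{1/5}$.

We compare (2.2) with two classes of estimator sequences.

A *polynomial-time* procedure uses $p^{O(1)}$ arithmetic operations, square roots, comparisons, and draws of uniform or normal random numbers. Its program and constants may depend on $p$.

A *low-order* estimator $\widetilde\gamma$ is, given the design and any auxiliary randomness, a sum of square integrable functions of at most $p^{o(1)}$ responses each. It must also satisfy $\mathsf E|\widetilde\gamma|^2\le p^{O(1)}$. Both integrability requirements refer to a standard normal $X$ independent of $U$. This class allows U-statistics of growing order and places no limit on computing time.

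With the uniform kernel, (2.2) belongs to both classes.

## §3. Asymptotic Properties

Let $\mu_j=\int t^jK(t)\mathrm dt$. The density $f$ and the constants $\kappa>1$, $C_m$ and $L>0$ below are fixed.

(C1) The density $f$ of $U$ is continuous and positive on $[0,1]$, and can be sampled in polynomial time.

(C2) Given $U=u$, we have $\mathsf E|\epsilon|^2\le p$ and $\mathrm{Ent}\,g^2(\epsilon)\le2\kappa^2\mathsf E|\nabla g(\epsilon)|^2$ for every smooth $g$.

(C3) The mean is twice differentiable, with $|m''(u)|\le C_m$.

(C4) For some tensor $\dot\gamma$ and all $u$, $\|\gamma_k(u)-\gamma_k(u_0)-(u-u_0)\dot\gamma\|\le L(u-u_0)^2/2$.

(C5) $p\to\infty$ and $\log n/\log p\to\tau\in(1,\infty)$.

(C6) $K$ is a symmetric density supported on $[-1,1]$, continuous on that interval and maximal at $0$.

The logarithmic Sobolev inequality in (C2) covers normal and strongly log-concave laws, their bounded perturbations and their Lipschitz images. Condition (C4) is the tensor version of the class in Fan (1993). We assume (C5) and (C6) throughout, and write

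$$
\mathcal R(\widetilde\gamma)=\sup\mathsf E\|\widetilde\gamma-\gamma_k(u_0)\|,
$$

where the supremum is over all laws satisfying (C1) to (C4).

**Theorem 3.1** Let $k=3$, $3/2<\tau<9/4$ and $h_2\asymp(p^{3/2}/n)^{1/3}$. Then

$$
\mathcal R(\widehat\gamma_3)=\{1+o(1)\}\max\Big\{\frac{L\mu_2h_2^2}{2},\ \frac{K(0)p^{3/2}}{nh_2f(u_0)}\Big\}. \tag{3.1}
$$

**Remark 1** The stochastic term depends on the largest weight, whereas the scalar variance depends on the sum of squared weights. Bias and noise combine through a maximum because they are large in nearly orthogonal directions.

To state the hardness hypothesis, fix $r\ge1$ and let $G\sim N(0,I_r)$. For a tensor $A$ of order $k$ on $\mathbb R^r$, let $s_A(y)$ be $e^{-|y|^2}$ times the polynomial of degree at most $k$ determined by

$$
\mathsf E\{s_A(G)G^{\otimes j}\}=0\quad(0\le j<k),\qquad \mathsf E\{s_A(G)G^{\otimes k}\}=A. \tag{3.2}
$$

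The polynomial exists and is unique because the weighted Gram matrix of the monomials is positive definite. Thus $s_A$ is smooth, bounded and linear in $A$.

For a matrix $V$ with $r$ orthonormal columns, define the tensor $VA$ by $(VA)(x)=A(V^\top x)$. Uniqueness gives $s_{OA}(y)=s_A(O^\top y)$ for every orthogonal $r\times r$ matrix $O$.

Let $Q=N(0,I_p)$. For $V$ of size $p\times r$ and small $A$, define

$$
\mathrm dP_{V,A}(x)=\{1+s_A(V^\top x)\}\,\mathrm dQ(x). \tag{3.3}
$$

This law has the same moments as $Q$ below order $k$, and its $k$th moment exceeds that of $Q$ by $VA$. We write $\mathsf E_V$ for the average over uniformly distributed $V$.

**Hypothesis H$(k,r)$** Fix $A\neq0$ and $\eta>0$. Suppose that $N\le p^{O(1)}$, $0<\lambda\sup|s_A|\le1/2$ and $N\lambda^2\le p^{k/2-\eta}$. Then no polynomial-time test of $Q^{\otimes N}$ against $\mathsf E_VP_{V,\lambda A}^{\otimes N}$ has both error probabilities tending to zero, even along a subsequence.

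This is the conjectured threshold for non-Gaussian component analysis, with the signal $\lambda$ allowed to decrease. It is unproved. For a single hidden direction, statistical query and low-degree evidence is given by Diakonikolas, Kane and Stewart (2017) and Dudeja and Hsu (2024). See also Tang, Han and Zhang (2026).

**Theorem 3.2** Let $k=3$ and $3/2<\tau<9/4$. Every low-order estimator satisfies

$$
\mathcal R(\widetilde\gamma)\ge\{1-o(1)\}\Big(\frac L{24}\Big)^{1/3}\frac p{\{nf(u_0)\}^{2/3}}. \tag{3.4}
$$

If H$(3,r)$ holds for every fixed $r$, then every polynomial-time estimator satisfies (3.4). The bound is attained by (2.2) with the uniform kernel and $h_2=[3p^{3/2}/\{Lnf(u_0)\}]^{1/3}$.

For general orders we obtain rates, and one hidden direction suffices. Put

$$
\rho_n=(p/n)^{2/5},\qquad \psi_n=(p^{k/2}/n)^{2/3}.
$$

**Theorem 3.3** Let $k\ge3$.

(i) The infimum of $\mathcal R$ over all estimators lies between $c\rho_n$ and $C\rho_n\log^{k+1}p$, for positive constants $c$ and $C$.

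(ii) If $\tau>k/2$ and $h_2^2=\max(\rho_n,\psi_n)$, then $\mathcal R(\widehat\gamma_k)=O(\psi_n+\rho_n\log^{k+1}p)$.

(iii) If $\tau\ne k/2$, then $\liminf\mathcal R(\widetilde\gamma)/\min(1,\psi_n)>0$ for every low-order estimator. Under H$(k,1)$, the same holds for every polynomial-time estimator.

**Theorem 3.4** Suppose that there is no index variable and the law of $X$ ranges over (C2). Let the target be the $k$th central moment tensor or the $k$th cumulant tensor, and let $\mathcal R$ be the maximal expected spectral norm error.

(i) If $\tau\ne k/2$, then $\liminf\mathcal R(\widetilde\gamma)/\min(1,p^{k/2}/n)>0$ for every low-order estimator. Under H$(k,1)$, the same holds for every polynomial-time estimator.

(ii) If $k=3$ and $3/2<\tau<2$, the sample third central moment has maximal risk $\{1+o(1)\}p^{3/2}/n$. No low-order estimator has a smaller constant. If H$(3,r)$ holds for every fixed $r$, neither does any polynomial-time estimator.

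**Remark 2** The laws (3.3) are uniformly sub-Gaussian. Hence, under H$(k,1)$, Theorem 3.4(i) gives Conjecture 3 of Tang, Han and Zhang (2026) for expected loss and $\tau>k/2$. We do not settle the window $n=p^{k/2+o(1)}$, or guarantees that hold only with a fixed probability. Exact constants are proved only for $k=3$.

## §4. Bandwidth Selection

The maximum in (3.1) is smallest when its two terms agree. This gives

$$
h_{2,\mathrm{opt}}=\Big\{\frac{2K(0)p^{3/2}}{L\mu_2nf(u_0)}\Big\}^{1/3},\qquad
\mathcal R(\widehat\gamma_3)\sim\Big\{\frac{L\mu_2K(0)^2}{2}\Big\}^{1/3}\frac p{\{nf(u_0)\}^{2/3}}. \tag{4.1}
$$

Among densities bounded by $K(0)$, the second moment is smallest for the centered uniform density of that height. Therefore $\mu_2K(0)^2\ge1/12$, with equality for the uniform kernel. In that case (4.1) becomes (1.1).

Fang and Yu undersmoothed the mean. In the range of Theorem 3.1 this is unnecessary: $h_1=(p/n)^{1/5}$ balances the bias and noise of $\widehat m$ and is already $o(h_2)$. The bandwidth (4.1) depends on $L$ and $f(u_0)$, and we do not study a data-driven choice.

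## §5. Numerical Comparison

Table 1 evaluates (4.1) for four kernels. The entries are asymptotic values computed from that formula. Efficiency is the ratio of (1.1) to the risk in (4.1). The last column is the factor by which $n$ must grow to match the uniform kernel.

Table 1 Kernel efficiencies for $3/2<\tau<9/4$

| Kernel | $K(0)$ | $\mu_2$ | Efficiency | Sample size factor |
|---|---|---|---|---|
| Uniform | 1/2 | 1/3 | 1.000 | 1.000 |
| Epanechnikov | 3/4 | 1/5 | 0.905 | 1.162 |
| Biweight | 15/16 | 1/7 | 0.872 | 1.227 |
| Triangular | 1 | 1/6 | 0.794 | 1.414 |

The Epanechnikov kernel thus needs about 16% more observations. The computational restriction costs much more. At $n=p^2$, the risk (1.1) has order $p^{-1/3}$, while the unrestricted minimax risk is $p^{-2/5}$ up to logarithms.

## Appendix

Write $\ell=\log p$, and let $C$ denote constants that do not depend on $p$. A statement holds *typically* if it fails with probability $O(p^{-c})$ for every $c$, uniformly over the model.

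We use the following facts about the logarithmic Sobolev inequality (Ledoux (2001), Chapter 5).

- It is preserved under products.
- It implies $\mathsf{Var}\,g\le\kappa^2\mathsf E|\nabla g|^2$, and $\mathsf P(g>\mathsf Eg+t)\le e^{-t^2/(2\kappa^2)}$ for 1-Lipschitz $g$.
- A law whose density relative to $Q$ lies in $[1-\delta,1+\delta]$ satisfies it with $\kappa^2=(1+\delta)/(1-\delta)$.

By the last fact, (3.3) satisfies (C2) when $A$ is small enough.

**Proof of Theorem 3.1** Up to (A.6) we allow any $k\ge3$ and any $h_2\to0$ with $nh_2\ge p$. Put

$$
b_n=L\mu_2h_2^2/2,\qquad z_n=K(0)p^{k/2}/\{nh_2f(u_0)\}.
$$

Consider $(u,h)=(u_0,h_2)$ and all pairs $(u,h)=(U_j,h_1)$ with $|U_j-u_0|\le h_2$. By Bernstein's inequality, typically $S_{n,l}=nh^lf(u_0)\{\mu_l+o(1)\}$ for $l=0,1,2$ and all these pairs. Hence

$$
w_i(u;h)=\{1+o(1)\}K_h(U_i-u)/\{nf(u_0)\}. \tag{A.1}
$$

Write $w_i=w_i(u_0;h_2)$. Typically we also have $p^{k/2}\max_iw_i\sim z_n$. We condition on such a design.

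The weights are nonnegative and reproduce affine functions. By (C4), the bias $B=\sum_iw_i\gamma_k(U_i)-\gamma_k(u_0)$ satisfies $\|B\|\le\{1+o(1)\}b_n$.

We separate large and small projections, as in Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010). Let $d=\lceil2p/\ell^2\rceil$. Let $\mathcal A$ consist of the $a\in\mathbb R^n$ with $|a|\le1$ and at most $d$ nonzero entries. If $g$ is a seminorm with $g(x)\le c_g|x|$, then typically

$$
\sup_{a\in\mathcal A}g\Big(\sum_ia_i\epsilon_i\Big)\le\frac1{1-1/p}\Big\{\sup_{a\in\mathcal A}\mathsf Eg\Big(\sum_ia_i\epsilon_i\Big)+Cc_g\sqrt{p/\ell}\Big\}. \tag{A.2}
$$

Indeed, each variable on the left is a $c_g$-Lipschitz function of the errors. A $1/p$-net on every support has $e^{O(p/\ell)}$ points in total, so concentration and a union bound give (A.2).

Taking $g=|\cdot|$ gives $|\sum_ia_i\epsilon_i|\le\sqrt{p'}|a|$ on $\mathcal A$, for some $p'\sim p$. For a unit vector $v$, let $\xi_i=\langle\epsilon_i,v\rangle$. By duality, $\sum_{i\in I}\xi_i^2\le p'$ whenever $I$ has at most $d$ elements. As $d\ell^2\ge2p$, fewer than $d$ indices have $|\xi_i|>\ell$. Thus the vector $a(v)$ with entries

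$$
a_i(v)=\xi_i\mathbf 1\{|\xi_i|>\ell\}/\sqrt{p'}
$$

belongs to $\mathcal A$.

Let $\chi$ clip a real number to $[-\ell,\ell]$. Clipping changes $\mathsf E\xi_i^k$ by $O(e^{-c\ell^2})$. Apply Hoeffding's inequality on a $1/n$-net of the sphere, and extend to the whole sphere using $\max_i|\epsilon_i|\le\sqrt{p'}$. Typically,

$$
\sup_{|v|=1}\Big|\sum_iw_i\{\chi(\xi_i)^k-\mathsf E\xi_i^k\}\Big|\le e_n:=C\ell^{k+1}\sqrt{p/(nh_2)}. \tag{A.3}
$$

Put $\gamma^*=\sum_iw_i\epsilon_i^{\otimes k}$. Adding back the large projections gives, uniformly in $v$,

$$
|\{\gamma^*-\gamma_k(u_0)\}(v)|\le|B(v)|+\{1+o(1)\}z_n|a(v)|^k+e_n. \tag{A.4}
$$

By (A.1), (C3) and concentration, typically

$$
|\widehat m(U_i)-m(U_i)|\le C\{h_1^2+\sqrt{p/(nh_1)}\}\le C\rho_n
$$

for all $i$ with $w_i\ne0$. It follows that

$$
\|\widehat\gamma_k-\gamma^*\|\le C\rho_n\sup_{|v|=1}\sum_iw_i(1+|\xi_i|^{k-1})\le C\rho_n\ell^{k-1}+o(z_n). \tag{A.5}
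$$

The safeguard in (2.2) gives $\mathsf E|\widehat\gamma_k|^2\le p^{O(1)}$, and (C2) gives $\|\gamma_k(u_0)\|\le C$. So atypical events are negligible by the Cauchy–Schwarz inequality, and

$$
\mathcal R(\widehat\gamma_k)\le C(b_n+z_n+e_n+\rho_n\ell^{k-1}). \tag{A.6}
$$

Now assume the conditions of the theorem. Then $b_n\asymp z_n=p^{1-2\tau/3+o(1)}$. Since $\tau<9/4$, each of $e_n$, $\rho_n$ and $p^{-1/2}$ is smaller than $z_n$ by a power of $p$.

For a unit vector $v$ and a symmetric matrix $M$ with $|M|=1$, the variance inequality gives $\mathsf{Var}\langle v,\epsilon\rangle\le\kappa^2$ and $\mathsf{Var}(\epsilon^\top M\epsilon)\le4\kappa^4$. Bounding the covariance of these two variables yields $|\gamma_3(u)(v,\cdot,\cdot)|\le2\kappa^3$. Hence $|B(v,\cdot,\cdot)|\le4\kappa^3$.

Let $B_1,\dots,B_p$ be the matrix slices of $B$. By symmetry, $v^\top(\sum_jB_j^2)v=|B(v,\cdot,\cdot)|^2\le16\kappa^6$. Define

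$$
g(x)=\Big\|\sum_jx_jB_j\Big\|_{\mathrm{op}}\le\|B\||x|.
$$

For standard normal $x$, Tropp (2015, Theorem 4.1.1) gives $\mathsf Eg(x)\le\{2\|\sum_jB_j^2\|_{\mathrm{op}}\log(2p)\}^{1/2}\le C\sqrt\ell$. Talagrand's comparison theorem states that the expected seminorm of a centered $\kappa$-sub-Gaussian vector is at most $C\kappa$ times its standard normal value (Vershynin (2018), Corollary 8.6.3). Thus (A.2) gives, typically,

$$
\sup_{a\in\mathcal A}g\Big(\sum_ia_i\epsilon_i\Big/\sqrt{p'}\Big)\le C\sqrt{\ell/p}+Cb_n/\sqrt\ell=o(z_n).
$$

Take $a=a(v)$ and $y=\sum_ia_i\epsilon_i/\sqrt{p'}$. Then $|y|\le|a|$ and $\langle y,v\rangle=|a|^2$, so $|v-y|^2\le1-|a|^2$. Replacing the three arguments of $B$ one at a time,

$$
|B(v)|\le|B(v-y)|+3g(y)\le\|B\|(1-|a|^2)^{3/2}+o(z_n).
$$

Since $(1-|a|^2)^{3/2}+|a|^3\le1$, inequalities (A.4) and (A.5) prove the upper bound in (3.1).

For the reverse bound, (A.5) allows us to work with $\gamma^*$. First let $X\sim Q$. Conditioning on the error with the largest weight and applying Jensen's inequality gives $\mathsf E\|\gamma^*\|\ge p^{3/2}\max_iw_i\sim z_n$. Next take $r=1$ and the conditional laws $P_{v,A(u)}$, where

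$$
A(u)=\tfrac L2(u-u_0)^2\mathbf 1\{|u-u_0|\le h_2\}.
$$

These laws belong to the model for large $p$. They have $\gamma_3(u_0)=0$ and $\mathsf E\gamma^*(v)\sim b_n$. □

The lower bounds require four lemmas. The first is a case of reverse hypercontractivity, for which we include a direct proof.

**Lemma A.1** Let $(Z_i,Y_i)$, $i\le N$, be independent pairs. Suppose that the law of each pair dominates one half of the product of its marginals. Then, for bounded nonnegative functions $a$ and $b$,

$$
\mathsf E\{a(Z)^2b(Y)^2\}\ge\{\mathsf Ea(Z)\}^2\{\mathsf Eb(Y)\}^2.
$$

**Proof** Let $N=1$. We may assume that $a$ and $b$ have mean one, with standard deviations $\sigma$ and $\sigma'$. The joint law is an equal mixture of the product law and another coupling of the same marginals.

Under the product law, $\mathsf Ea^2b^2=(1+\sigma^2)(1+\sigma'^2)\ge1+2\sigma\sigma'$. Under any coupling, $\mathsf Ea^2b^2\ge2\mathsf Eab-1\ge1-2\sigma\sigma'$. Averaging proves the claim. For general $N$, apply this inequality to one pair at a time. □

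Below, $\mathsf E_0$ and $\mathsf E_{V,A}$ refer to independent observations from $Q$ and $P_{V,A}$. Bounds like the next one are sometimes assumed as a strong form of the low-degree conjecture (compare Moitra and Wein (2023)). Here it follows from the detection hypothesis.

**Lemma A.2** Assume H$(k,r)$. Fix $A$, and let $N\le p^{O(1)}$, $\theta\sup|s_A|\le1/8$ and $N\theta^2\le p^{k/2-\eta}$ for some $\eta>0$. Let $H$ be the mean output, given its $N$ input observations, of a polynomial-time algorithm whose output has Euclidean norm at most $p^{O(1)}$. If $\mathsf E_0|H|^2\le\sigma^2$, where $\sigma$ is a fixed power of $p$, then for all large $p$,

$$
\mathsf E_V\mathsf E_{V,\theta A}|H|\le p\sigma.
$$

**Proof** Suppose that this fails for infinitely many $p$. Divide the range of $|H|$ above $\sigma$ into $O(\ell)$ dyadic intervals. For some $x$ with $\sigma\le x\le p^{O(1)}$, we obtain

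$$
\mathsf E_VP_{V,\theta A}^{\otimes N}(|H|>x)\ge\pi:=\sqrt p\,\sigma/x.
$$

In particular, $\pi\le1$ and $1/\pi\le p^{O(1)}$.

We construct a test for the signal $\lambda=4\theta$. Given $Z_1,\dots,Z_N$, perform the following trial $\lceil\sqrt p/\pi^2\rceil$ times, with fresh randomness each time.

1. Independently for each $i$, put $Y_i=Z_i$ with probability $1/4$, and otherwise draw $Y_i$ from $Q$.
2. Apply one uniformly distributed orthogonal matrix $O$ to all the $Y_i$.
3. Estimate $H(OY)$ within $x/3$ by averaging runs of the algorithm.

Polynomially many runs make the failure probability in step 3 at most $e^{-p}$. Reject if some estimate has norm above $2x/3$. This test runs in polynomial time.

Under the null, $OY$ has law $Q^{\otimes N}$ in each trial, and $Q^{\otimes N}(|H|>x/3)\le9\pi^2/p$. A union bound shows that the size tends to zero.

Under the alternative, fix $V$. Each $Y_i$ has law $P_{V,\theta A}\le\frac98Q$, and its conditional law given $Z_i$ dominates $\frac34Q$. So Lemma A.1 applies.

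Let $b(y)=\mathsf P_O(|H(Oy)|>x)$. Since $OV$ is uniform, $\mathsf Eb(Y)\ge\pi$. Let $F$ be the event that $\mathsf E\{b(Y)|Z\}<\pi^2p^{-1/4}$. Then

$$
\mathsf P(F)\pi^2p^{-1/4}\ge\mathsf E\{\mathbf 1_Fb(Y)^2\}\ge\mathsf P(F)^2\pi^2,
$$

so $\mathsf P(F)\le p^{-1/4}$. Outside $F$, some trial has $|H(OY)|>x$ with conditional probability at least $1-\exp(-p^{1/4})$. The power therefore tends to one, contradicting H$(k,r)$. □

We now consider an auxiliary problem. An estimator $T$ of $\theta VA$ is computed from $\nu$ observations from $P_{V,\theta A}$. For some $\eta>0$, assume that

$$
\nu\le p^{O(1)},\qquad p^{-O(1)}\le\theta\le1,\qquad \nu\theta^2\le p^{k/2-\eta}. \tag{A.7}
$$

Call $T$ *tractable for $r$* if it has low order, or if it is polynomial-time and H$(k,r)$ holds.

In the polynomial-time case we replace $T$ by zero whenever $|T|>2p^{k/2}$. On that event $\|T\|>2$, so the replacement does not increase the loss for $\|A\|\le1$. We may thus assume $|T|\le2p^{k/2}$.

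For tensors $A$ and $D$ on $\mathbb R^r$, expanding the likelihood ratio gives

$$
\begin{aligned}
\Phi(A;D)&:=\theta^{-1}\mathsf E_V\mathsf E_{V,\theta A}\langle T,VD\rangle=\sum_{j=0}^{\nu}\Lambda_j(A;D),\\
\Lambda_j(A;D)&=\theta^{j-1}\sum_{|S|=j}\mathsf E_V\mathsf E_0\Big\{\langle T,VD\rangle\prod_{i\in S}s_A(V^\top X_i)\Big\}.
\end{aligned} \tag{A.8}
$$

Here $S$ ranges over subsets of $\{1,\dots,\nu\}$. Each $\Lambda_j$ is a homogeneous polynomial of degree $j$ in $A$ and is linear in $D$. Since $VO$ has the same law as $V$, we have $\Lambda_j(OA;OD)=\Lambda_j(A;D)$ for orthogonal $O$.

**Lemma A.3** Assume (A.7) and let $T$ be tractable for $r$. There is an integer $J\ge1$, not depending on $r$, such that

$$
\Phi(A;D)-\sum_{j\le J}\Lambda_j(A;D)\to0
$$

for all fixed $A$ and $D$ with $\theta\sup|s_A|\le1/8$.

**Proof** Suppose first that $T$ is polynomial-time. Let $q=\lceil p^{\eta/2}\rceil$ and take $N=q\nu$ observations. Split them into $\nu$ blocks of size $q$, with empirical laws $\widehat Q_i$. Averaging also over the internal randomness of $T$, define

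$$
G_S=\int T\prod_{i\in S}\mathrm d(\widehat Q_i-Q)\prod_{i\notin S}\mathrm dQ,\qquad
H=\int T\prod_{i=1}^{\nu}\mathrm d\widehat Q_i-\sum_{|S|\le J}G_S=\sum_{|S|>J}G_S.
$$

The first expression for $H$ is a signed sum of $O(\nu^J)$ expectations of $T$ under product laws that can be sampled. So $H$ is the mean output of an algorithm of the kind required in Lemma A.2.

Let $T_S$ be the Hoeffding components of $\mathsf E(T|X_1,\dots,X_\nu)$ under $Q$. Then $G_S$ is the average of $T_S$ over $q^{|S|}$ tuples of observations. Under the null, all these terms are orthogonal, both within one $S$ and across different $S$. Hence

$$
\mathsf E_0|H|^2=\sum_{|S|>J}q^{-|S|}\mathsf E_0|T_S|^2\le4p^kq^{-J-1}\le\sigma^2,\qquad \sigma=p^{k-\eta J/4}.
$$

Under $P_{V,\theta A}$, the blocks are independent and $\widehat Q_i-Q$ has mean $\theta s_A(V^\top\cdot)Q$. The remainder in the lemma therefore equals $\theta^{-1}\mathsf E_V\mathsf E_{V,\theta A}\langle H,VD\rangle$. Since $N\theta^2\le p^{k/2-\eta/3}$, Lemma A.2 bounds its absolute value by $\theta^{-1}|D|p\sigma$. This tends to zero for a sufficiently large $J$ that does not depend on $r$.

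Now suppose that $T$ has low order, so that $\Lambda_j=0$ for $j>p^{o(1)}$. We use the usual second moment calculation (compare Brennan, Bresler, Hopkins, Li and Schramm (2021)). The Hermite expansion of $s_A$ starts at degree $k$, so

$$
|\mathsf E_0s_A(V^\top X)s_A(V'^\top X)|\le C\|V^\top V'\|_{\mathrm{op}}^k.
$$

For independent uniform $V$ and $V'$, each entry of $V^\top V'$ is distributed as a coordinate of a uniform unit vector. Thus $\mathsf E\|V^\top V'\|_{\mathrm{op}}^{kj}\le(Cj/p)^{kj/2}$. In (A.8), average over $V$ first and then apply the Cauchy–Schwarz inequality. Terms with different $S$ are orthogonal, so for large $p$ and $1\le j\le p^{o(1)}$,

$$
|\Lambda_j(A;D)|\le\theta^{-1}|D|(\mathsf E_0|T|^2)^{1/2}\{C\nu\theta^2(j/p)^{k/2}\}^{j/2}\le p^{C_0-\eta j/4}.
$$

The exponent $C_0$ does not depend on $r$. Summing over $j>J$, with $J$ large, completes the proof. □

**Lemma A.4** Assume (A.7). For each value of $r$ specified below, suppose that $T$ is tractable for $r$ and that, for all large $p$,

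$$
\mathsf E_{V,\theta A}\|T-\theta VA\|\le R\quad\text{for all }V\text{ and all }\|A\|\le1.
$$

(i) If this holds for $r=1$, and $\theta$ is at most a sufficiently small constant, then $\liminf R(\theta^{-1}+\nu p^{-k/2})>0$.

(ii) If it holds for every fixed $r$, and $k=3$, $\theta\to0$ and $\nu\ge p^{1+\eta}$, then $\liminf R(\theta^{-1}+\nu p^{-3/2})\ge1$.

**Proof** (i) Here $V=v$ is a unit vector and $A=t$ is a scalar. We use the harmonic projection and the Funk–Hecke formula (Dai and Xu (2013), Chapter 1). The harmonic part of $T$ is

$$
T^\circ(x)=\sum_{j\le k/2}\frac{(-1)^j|x|^{2j}\Delta^jT(x)}{2^jj!\prod_{i=1}^j(p+2k-2-2i)}.
$$

Since $\|\Delta T\|\le k^2p\|T\|$, we have $\|T^\circ\|\le C\|T\|$. The formula also gives $(v^{\otimes k})^\circ(v)=1+O(1/p)$. The map $T\mapsto T^\circ$ is an orthogonal projection computable in polynomial time, so $T^\circ$ is tractable.

Form (A.8) with $T^\circ$ in place of $T$. For $0\le t\le1$,

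$$
|\Phi(t;1)-t|\le CR/\theta+o(1).
$$

Apply Lemma A.3 at $t=0,1/J,\dots,1$ and interpolate. This gives $|\Lambda_1(1;1)-1|\le CR/\theta+o(1)$.

The Funk–Hecke formula states that

$$
\mathsf E_v\{T^\circ(v)s_1(\langle v,x\rangle)\}=T^\circ(x/|x|)\,\mathsf E_v\{s_1(|x|v_1)P_k(v_1)\}.
$$

Here $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. Its mean square is the reciprocal of the dimension of the harmonics of degree $k$, and so is $O(p^{-k})$. As $s_1$ is bounded and $\mathsf E_0\|T\|\le R$, we get $|\Lambda_1(1;1)|\le C\nu p^{-k/2}R$. The two bounds on $\Lambda_1$ prove (i).

(ii) We need only consider those $p$ for which $R\le\theta$. Fix a large $r$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the coordinate vectors of $\mathbb R^r$, and put $A_*=\mathbf e_1^{\otimes3}$. Call the symmetrization of $\mathbf e_a\otimes\mathbf e_b\otimes\mathbf e_c$ an *elementary* tensor.

*The nonlinear terms.* If $\|A\|\le1$ and $D$ is elementary, then $|\Phi(A;D)|\le1+R/\theta\le2$. Apply Lemma A.3 to $tA$ at $t=0,1/J,\dots,1$, interpolate, and polarize. For $j\le J$, the multilinear form associated with $\Lambda_j$ then satisfies

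$$
|\Lambda_j(A_1,\dots,A_j;D)|\le C_J \tag{A.9}
$$

for any fixed $A_i$ with $\|A_i\|\le1$ and all large $p$. The constant $C_J$ does not depend on $r$. For each $r$ we use (A.9) only finitely many times. We claim that

$$
|\Lambda_j(A_*;A_*)|\le C_J'/r\qquad(j\le J,\ j\ne1), \tag{A.10}
$$

with $C_J'$ also independent of $r$.

For even $j$, invariance under $O=-I_r$ shows that the left side is zero. Let $j\ge3$ be odd, and put $M=3(j+1)/2$. By invariance, replace $\mathbf e_1$ by $r^{-1/2}\sum_a\mathbf e_a$ and expand. The result is $r^{-M}$ times a sum over labelings of the $2M$ tensor slots by $\{1,\dots,r\}$. Each summand has the form $\Lambda_j(E_1,\dots,E_j;E_0)$ with elementary $E_i$.

A summand vanishes if some label occurs an odd number of times, by reflection of that coordinate. Among the other labelings, $O(r^{M-1})$ use some label at least four times. By (A.9) they contribute $O(1/r)$. There remain $O(r^M)$ labelings in which every label used occurs exactly twice. It suffices to show that each of their summands is $O(1/r)$.

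Such a labeling defines a 3-regular multigraph on $\{0,\dots,j\}$, with one edge for each label. At least $M-3\ge j$ edges avoid vertex $0$. Hence there is a simple cycle within $\{1,\dots,j\}$, where loops and double edges count as cycles.

Make $N_r=\lfloor(r-M)/j\rfloor$ disjoint copies of the labels on this cycle, avoiding the labels off the cycle. At a vertex $i$ of the cycle, let $A_i$ be the sum of the $N_r$ corresponding copies of $E_i$. It has the form

$$
A_i(x)=x_c\sum_{l=1}^{N_r}x_{a_l}x_{b_l},
$$

where the $a_l$ are distinct and the $b_l$ are distinct. Thus $\|A_i\|\le1$. At every other vertex put $A_i=E_i$.

Expand $\Lambda_j(A_1,\dots,A_j;E_0)$. A term vanishes unless all vertices of the cycle use the same copy, because otherwise some label occurs only once. By permutation invariance, each of the $N_r$ surviving terms equals the original summand. By (A.9), that summand is at most $C_J/N_r$ in absolute value. This proves (A.10).

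*The linear term.* Write $s=s_{A_*}$ and $v=V\mathbf e_1$. Fix $x\ne0$, and put $\bar x=x/|x|$, $Y=V^\top x$ and $a=Y_1/|x|$. Given $Y$, we have $v=a\bar x+\sqrt{1-a^2}\,\zeta$, where $\zeta$ is uniform on the unit sphere of $x^\perp$. Let $\mathrm{tr}\,T$ be the vector obtained by contracting two indices of $T$, so that $|\mathrm{tr}\,T|\le p\|T\|$. Averaging over $\zeta$ gives

$$
\mathsf E_V\{T(v)s(V^\top x)\}=\alpha(|x|)T(\bar x)+\beta(|x|)\langle\mathrm{tr}\,T,\bar x\rangle,
$$

where

$$
\beta=\frac3{p-1}\mathsf E\{(a-a^3)s(Y)\},\qquad \alpha=\mathsf E\{a^3s(Y)\}-\beta.
$$

Suppose that $\big||x|-\sqrt p\big|\le\ell$. We can represent $Y$ as $|x|G/|G'|$, where $G'\sim Q$ and $G$ consists of its first $r$ coordinates. Then $\mathsf E|Y-G|=O(\ell/\sqrt p)$. The functions $y_1s(y)$ and $y_1^3s(y)$ are Lipschitz, and by (3.2) their normal expectations are $0$ and $1$. Consequently,

$$
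\alpha=\{1+o(1)\}p^{-3/2},\qquad \beta=O(\ell p^{-2}).
$$

Write $\alpha_i=\alpha(|X_i|)$ and $\beta_i=\beta(|X_i|)$. Under $Q$, typically all $|X_i|$ lie in the range just considered. Given these norms, the $\bar X_i$ are independent centered unit vectors. The bounded differences inequality gives, typically, $|\sum_i\beta_i\bar X_i|\le C\ell^2p^{-2}\sqrt\nu$. Since $\nu\ge p^{1+\eta}$, this is $o(\nu p^{-5/2})$. Therefore

$$
\Lambda_1(A_*;A_*)\le\mathsf E_0\Big\{\|T\|\Big(\sum_i|\alpha_i|+p\Big|\sum_i\beta_i\bar X_i\Big|\Big)\Big\}\le\{1+o(1)\}\frac{\nu R}{p^{3/2}}+o(1). \tag{A.11}
$$

Atypical events are negligible here because $\alpha$ and $\beta$ are bounded and $\mathsf E_0|T|^2\le p^{O(1)}$.

Finally, the risk bound gives $\Phi(A_*;A_*)\ge1-R/\theta$. Combining this with Lemma A.3, (A.10) and (A.11) yields

$$
\liminf R(\theta^{-1}+\nu p^{-3/2})\ge1-JC_J'/r.
$$

Letting $r\to\infty$ proves (ii). □

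**Proof of Theorem 3.2** We describe the reduction for general $k$. For $h\to0$ with $nh\ge p$, let

$$
\omega(u)=\{1-(u-u_0)^2/h^2\}_+,\qquad \theta=Lh^2/2,\qquad \nu=\lceil(1+1/\ell)\,n\,\mathsf E\omega(U)\rceil.
$$

Then $\nu\sim\frac43nhf(u_0)$.

Given $\nu$ observations from $P_{V,\theta A}$, draw $U_1,\dots,U_n$ from $f$. With probability $\omega(U_i)$, let $X_i$ be the next unused observation. Otherwise draw $X_i$ from $Q$. Apply $\widetilde\gamma$ to these data, subtract the $k$th moment tensor of $Q$, and call the result $T$. If the observations run out, put $T=0$. By Bernstein's inequality, typically they do not run out. This construction preserves both low order and polynomial time.

With an unlimited supply of observations, the conditional law of $X_i$ would be $P_{V,\omega(U_i)\theta A}$. This regression model has $m=0$. For $\|A\|\le1$, it satisfies

$$
\|\gamma_k(u)-\gamma_k(u_0)\|\le\theta\{1-\omega(u)\}\le L(u-u_0)^2/2.
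$$

So, for each fixed $r$, it satisfies (C1) to (C4) when $p$ is large. The risk assumption of Lemma A.4 therefore holds with $R=\mathcal R(\widetilde\gamma)+o(\theta)$.

Now take $k=3$ and $h^3=3p^{3/2}/\{Lnf(u_0)\}$. Then $\nu\theta^2\asymp p^{3/2}\theta$ and $\theta=p^{1-2\tau/3+o(1)}$. Since $\tau>3/2$, the conditions of Lemma A.4(ii) hold. Moreover,

$$
\frac1\theta+\frac\nu{p^{3/2}}\sim\frac2{Lh^2}+\frac4{Lh^2}.
$$

Hence $\mathcal R(\widetilde\gamma)\ge\{1-o(1)\}Lh^2/6$, which is (3.4). For the uniform kernel and $h_2=h$, both terms in (3.1) equal $Lh^2/6$, so the bound is attained. □

**Proof of Theorem 3.3** (i) We fit a tensor to truncated directional moments; compare Mendelson (2021) and Tang, Han and Zhang (2026). Take $h_2=h_1$ and define

$$
\widehat M(v)=\sum_iw_i\,\chi(\langle X_i-\widehat m(U_i),v\rangle)^k,
$$

with the same safeguard as in (2.2). By (A.3) and the bounds on $B$ and $\widehat m-m$,

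$$
\mathsf E\sup_{|v|=1}|\widehat M(v)-\gamma_k(u_0)(v)|\le C\rho_n\ell^{k+1}.
$$

Choose a tensor whose uniform distance from $\widehat M$ on the sphere is within $1/n$ of the minimum. The triangle inequality gives the upper bound.

For the lower bound, use the conditional laws $P_{v,\omega(u)\theta}$ above, with $r=1$ and $h=c_0(p/n)^{1/5}$. The Kullback–Leibler divergence of the sample from the normal model is at most $Cnh\theta^2\le C'c_0^5p$. There are $e^{cp}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. The corresponding targets are at least $\theta(1-2^{-k})$ apart. For small $c_0$, Fano's inequality gives a lower bound of order $\theta\asymp\rho_n$.

(ii) Substitute the stated bandwidth into (A.6).

(iii) If $\tau>k/2$, use the reduction above with $h^2=\psi_n$. Then $\theta\asymp p^{k/2}/\nu\asymp\psi_n$, so (A.7) holds and Lemma A.4(i) applies. If $\tau<k/2$, take $\omega\equiv1$, $\nu=n$ and a small constant $\theta$, and apply the same lemma. □

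**Proof of Theorem 3.4** Under $P_{V,\theta A}$, the $k$th cumulant tensor is $\theta VA$. The central moment tensor differs from it by a known tensor. Apply Lemma A.4 with $\nu=n$.

If $\tau<k/2$, take $\theta$ to be a small constant. If $\tau>k/2$, take $\theta=\ell p^{k/2}/n$, so that $\theta^{-1}=o(np^{-k/2})$. In both cases (A.7) holds, and the lemma gives all the stated lower bounds.

For the sample third central moment, the arguments for (A.4) and (A.5) apply with $w_i=1/n$, $B=0$ and a mean error of order $\sqrt{p/n}$. Its risk is therefore at most

$$
\{1+o(1)\}p^{3/2}/n+C\ell^4\sqrt{p/n}.
$$

The second term is negligible when $\tau<2$. □
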